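# Graph-Independent Cut Formulations for Network Loading under Hose Demand Uncertainty: Halving, Lower Bounds, and a Tight Trade-off

Claude

*Autonomous unpublished manuscript*

**Abstract**

We consider the Network Loading Problem with static splittable routing and hose demands among $n$ terminals. Altın, Yaman, and Pınar showed that $n$ continuous variables per edge remove the need for metric inequalities. We ask how many are necessary. We allow any number of node variables and arbitrary convex constraints on single edges and on totals over cuts, provided that these constraints do not depend on the graph and that all variables of an unused edge may be zero. We give an exact linear formulation with $\lceil n/2\rceil-1$ variables per edge. For $n\ge6$, a unit facility, and equal and sufficiently large integer hose bounds, no formulation in the class with fewer variables is exact. With $k<n$ variables per edge, the best worst-case gap in the class is $\Theta(\log(2n/(k+1)))$. This remains true if constraints on node partitions with any fixed number of parts are admitted.

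**Keywords:** *Network Loading Problem, hose model, metric inequalities, extended formulations, lower bounds, Tverberg's theorem.*

## 1 Introduction

The Network Loading Problem (NLP) asks for a cheapest installation of integer numbers of facilities on the edges of an undirected graph so that the traffic can be routed. Under the hose model ([7], [8]), only a bound on the total traffic of each terminal is known, and one routing must serve every demand that respects these bounds. In this work we study how many variables are needed to formulate this problem with cut constraints.

Projecting the flow variables out of a multi-commodity model normally produces metric inequalities, for deterministic demands ([16]) as well as for uncertain ones ([6], [15]). Building on the duality transformation in [1], Altın, Yaman, and Pınar [2] avoid them. Their hose formulation keeps one continuous variable for each edge and each of the $n$ terminals, and every constraint concerns one edge or the totals over one cut. The facets they derive from single-edge and cut restrictions have the same form. At the other extreme, the cut condition on capacities alone loses a factor $\Theta(\log n)$ ([3], [12], [14]), although it is exact for two commodities ([10], [17]). The effect of particular commodity aggregations on fixed-charge design models is studied in [5] and [11]. We know of no earlier lower bound that covers every choice of the variables kept on the edges.

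Our first contribution is the exact number of variables that graph-independent formulations of this form require. The number in [2] can be reduced from $n$ to $\lceil n/2\rceil-1$ per edge, at the price of one variable per node. For $n\ge6$, no further reduction is possible in general. Our second contribution is a tight trade-off below this threshold: with $k$ variables per edge, the best worst-case gap is $\Theta(\log(2n/(k+1)))$. Thus a constant gap already requires $\Omega(n)$ variables per edge, and $n^{0.99}$ variables improve on the plain cut condition by at most a constant factor in the worst case.

The lower bounds make no assumption on what the variables mean or on the number of constraints. They hold while the design variables remain integer, so branching on these variables does not close the gap. The proofs assign to each terminal a point in $\mathbb R^k$ such that the formulation cannot distinguish mixtures of terminals with the same barycenter. By Tverberg's theorem, three disjoint indistinguishable mixtures exist once $n\ge2k+3$, and we show that three are enough to defeat any cut constraints.

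Section 2 defines the formulations and states the results. Section 3 gives the new formulations, Section 4 proves the lower bounds, and Section 5 concludes.

## 2 Problem Definition

The *data* consist of a set $W$ of $n\ge2$ terminals, hose bounds $b_i>0$, and facility capacities $C^l>0$ for $l\in L$. All pairs of terminals may communicate. We call the data *uniform with bound $b$* if there is one facility, its capacity is $1$, and every $b_i$ equals the positive integer $b$.

Let $G=(V,E)$ be a connected simple graph with $W\subseteq V$ and costs $p_e^l\ge0$. Each edge $\{u,v\}$ gives two arcs, $(u,v)$ and $(v,u)$. We write $\delta(S)$ for the set of edges with exactly one end in $S$, $\chi_i$ for a unit vector, and $\mathbf 1$ for the all-ones vector. A vector applied to a set denotes the sum over that set. Logarithms are to base $2$.

A *design* is a vector $y\in\mathbb Z_+^{E\times L}$. It costs $\sum_{e,l}p_e^ly_e^l$ and provides the capacities $c_e(y)=\sum_lC^ly_e^l$. By [2], $y$ is *feasible* if and only if some $\lambda\ge0$ satisfies

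$$\sum_{i\in W}b_i\lambda_i^e\le c_e(y)\qquad\forall e\in E,\tag{1}$$

$$\sum_{e\in\delta(S)}(\lambda_i^e+\lambda_j^e)\ge1\qquad\forall S\subset V,\ i\in W\cap S,\ j\in W\setminus S.\tag{2}$$

The following definition retains only the shape of these constraints.

**Definition.** For fixed data, a *model of width $k\ge0$ and order $r\ge2$* has the following continuous variables in addition to $y$.

- Each arc has a vector $x^{uv}\in\mathbb R^k$, and $x^{vu}=Jx^{uv}$ for a fixed linear map $J$ with $J^2=I$. Hence there are $k$ variables per edge.
- Each node has a vector $z^v$ of any fixed finite dimension.

For a labeling $\sigma:V\to\{1,\dots,r\}$ with classes $V_a=\sigma^{-1}(a)$, the *aggregate* $A_\sigma(y,x,z)$ lists the sums

$$\sum_{\{u,v\}\in E:\ u\in V_a,\,v\in V_{a'}}(y_{uv},x^{uv})\quad(a\ne a'),\qquad\qquad\sum_{v\in V_a}z^v.$$

The constraints of the model are

$$(y_{uv},x^{uv})\in K\quad\text{for every arc }(u,v),\tag{3}$$

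$$A_\sigma(y,x,z)\in K_{\sigma|W}\quad\text{for every labeling }\sigma.\tag{4}$$

Here $K$ is a convex set containing the origin, and $K_{\sigma|W}$ is a convex set indexed by the labels of the terminals. These sets may depend on the data in any way, but not on the graph or the costs. A model of order $2$ is a *cut model*.

The model *accepts* a design $y$ if (3)–(4) have a solution $(x,z)$. It is *valid* if it accepts every feasible design on every graph, and *exact* if it also accepts no other design. The *gap* of a valid model is the least $\gamma\in[1,\infty]$ such that, for all graphs and costs, the optimal cost is at most $\gamma$ times the cost of any accepted design. An exact model has gap $1$.

System (1)–(2) is an exact cut model of width $n$ with $J=I$. It remains one after adding the bounds $\lambda\le1$, all facets of the single-edge restriction, and the cutset inequalities of [2]. Flow formulations are also cut models: $J$ exchanges the two directions, and flow conservation is summed over one side of a cut. Order $3$ covers the $3$-partition inequalities, such as those in [15].

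**Theorem 1.** *For all data there is an exact linear cut model of width $\lceil n/2\rceil-1$. Conversely, for every $n\ge6$ there is a number $b_0(n)$ such that, for uniform data with bound $b\ge b_0(n)$, every valid cut model of smaller width has gap greater than $1$.*

**Theorem 2.** *Let $0\le k<n$. For all data there is a valid linear cut model of width $k$ with gap $O\big(\log\frac{2n}{k+1}\big)$. Conversely, for uniform data with any bound $b\ge1$, every valid model of width $k$ and order $r$ has gap*

$$\Omega\left(\frac{\log(2n/(k+1))}{\log r}\right).$$

*The implied constants are absolute.*

A *flow* is a vector $f\in\mathbb R^E$, with signs referring to a fixed orientation of the edges. Its *divergence* is the vector of net outflows at the nodes. We use four published results.

**(F1)** For $x\in\mathbb R_+^E$ and $d\in\mathbb R^V$, a flow with divergence $d$ and $|f|\le x$ exists if and only if $x(\delta(S))\ge|d(S)|$ for all $S\subseteq V$ ([9]).

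**(F2)** There is a constant $\kappa\ge1$ with the following property. Suppose that pairwise demands among at most $s$ nodes of an undirected network, $s\ge2$, do not exceed the capacity of any cut. Then they can be routed simultaneously after the capacities are multiplied by $\kappa\log s$ ([3], [14]).

**(F3)** Any family of at least $2k+3$ points in $\mathbb R^k$ can be split into three parts whose convex hulls have a common point ([18]).

**(F4)** There is a constant $h>0$ such that, for every even $m\ge4$, some cubic graph on $m$ nodes satisfies $|\delta(S)|\ge h\min\{|S|,m-|S|\}$ for all $S$ ([4]).

## 3 A Formulation with Grouped Terminals

Routing all traffic through a hub is a classical device for the hose model ([8]). As a tool, we need a version in which the hub is a signed combination of nodes.

**Lemma 1.** *A design $y$ is feasible if and only if there are $\mu\in\mathbb R^V$ with $\mu(V)=1$ and flows $f^i$ with divergence $\chi_i-\mu$, for $i\in W$, such that $\sum_ib_i|f^i|\le c(y)$.*

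*Proof.* Given such flows, $f^i-f^j$ is a unit flow from $i$ to $j$. Hence $\lambda_i=|f^i|$ satisfies (1)–(2).

Conversely, let $\lambda$ satisfy (1)–(2). By (F1), there are unit flows $f^{ij}=-f^{ji}$ from $i$ to $j$ with $|f^{ij}|\le\lambda_i+\lambda_j$. Put $f^{ii}=0$, $\beta=b(W)$, and $F^i=\sum_jb_jf^{ij}/\beta$. On each edge $e$, let $F_e^*$ minimize $\sum_ib_i|F_e^i-F_e^*|$, and set $f^i=F^i-F^*$. The divergence of $f^i$ is $\chi_i-\mu$ for a vector $\mu$ that does not depend on $i$ and has $\mu(V)=1$.

Fix $e$. Optimality of $F_e^*$ gives numbers $t_i\in[-1,1]$ with $\sum_ib_it_i=0$ and $t_if_e^i=|f_e^i|$. Since $|t_i-t_j|\le1-t_it_j$, we obtain

$$\begin{aligned}\sum_ib_i|f_e^i|=\sum_ib_it_iF_e^i&=\frac1{2\beta}\sum_{i,j}b_ib_j(t_i-t_j)f_e^{ij}\\&\le\frac1{2\beta}\sum_{i,j}b_ib_j(1-t_it_j)(\lambda_i^e+\lambda_j^e)=\sum_ib_i\lambda_i^e\le c_e(y).\qquad\square\end{aligned}$$

Partition $W$ into nonempty groups $T_0,\dots,T_k$, each of size at most $s$, and consider the system

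$$\sum_{j=0}^kx_j^e=c_e(y)\quad\forall e\in E,\qquad x\ge0,\qquad\mu(V)=1,\tag{5}$$

$$\sum_{e\in\delta(S)}x_j^e\ge\sum_{i\in T_j}b_i\,|\chi_i(S)-\mu(S)|\qquad\forall S\subseteq V,\ j=0,\dots,k.\tag{6}$$

The right-hand side of (6) equals $b(T_j\cap S)|1-\mu(S)|+b(T_j\setminus S)|\mu(S)|$, which is a maximum of four affine functions. Eliminating $x_0$ through (5) therefore leaves a linear cut model of width $k$, with one unrestricted variable $\mu_v$ per node.

**Proposition 1.** *Model (5)–(6) is valid. It is exact if $s\le2$, and its gap is at most $\lceil1+2\kappa\log s\rceil$ for every $s$.*

*Proof.* For a feasible design, take $\mu$ and $f^i$ from Lemma 1. Set $x_j=\sum_{i\in T_j}b_i|f^i|$ and add any unused capacity to $x_0$. This proves validity.

Now let $(y,x,\mu)$ satisfy (5)–(6), and put $d^i=b_i(\chi_i-\mu)$. We construct flows $f^i$ with divergence $\chi_i-\mu$, one group at a time.

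If $T_j=\{i\}$, then (F1) gives such a flow with $b_i|f^i|\le x_j$. If $T_j=\{i,i'\}$, we use the sum-and-difference argument for two-commodity flows ([10], [17]). By (6) and (F1), there are flows $F^\pm$ with divergences $d^i\pm d^{i'}$ and $|F^\pm|\le x_j$. Set $b_if^i=(F^++F^-)/2$ and $b_{i'}f^{i'}=(F^+-F^-)/2$. Then

$$b_i|f^i|+b_{i'}|f^{i'}|=\max\{|F^+|,|F^-|\}\le x_j.$$

Lemma 1 now gives exactness for $s\le2$.

For a larger group, put $\beta=b(T_j)$ and $\nu=\sum_{i\in T_j}b_i\chi_i/\beta$. The right-hand side of (6) is at least $\beta|\nu(S)-\mu(S)|$. Hence there is a flow $F$ with divergence $\nu-\mu$ and $\beta|F|\le x_j$. The right-hand side is also at least

$$\min\{b(T_j\cap S),b(T_j\setminus S)\}\ge b(T_j\cap S)\,b(T_j\setminus S)/\beta.$$

By (F2), the demands $b_ib_{i'}/\beta$ on the unordered pairs of $T_j$ can be routed within $(\kappa\log s)x_j$. Let $f^{ii'}=-f^{i'i}$ be the corresponding unit flows, with $f^{ii}=0$. The flows $f^i=F+\sum_{i'\in T_j}b_{i'}f^{ii'}/\beta$ have divergence $\chi_i-\mu$ and satisfy

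$$\sum_{i\in T_j}b_i|f^i|\le(1+2\kappa\log s)x_j.$$

By Lemma 1, the design $\lceil1+2\kappa\log s\rceil y$ is feasible. $\square$

Taking $s=\lceil n/(k+1)\rceil$ proves the upper bounds in Theorems 1 and 2. The exactness proof does not use integrality, so the paired model has the same linear programming bound as (1)–(2). Its constraints (6) can be separated with $n$ minimum cut computations: one for each divergence $d^i\pm d^{i'}$, and one for a possible singleton.

## 4 Lower Bounds

Throughout this section the data are uniform with bound $b$. We first give a condition under which a valid model must accept a design. We then apply it to two families of graphs.

### 4.1 Designs That a Valid Model Must Accept

An *arc assignment* $g$ gives a vector $g(u,v)\in\mathbb R_+^W$ to each arc. It need not satisfy flow conservation. For disjoint node sets $S$ and $S'$, let $g(S,S')$ be the sum over the arcs from $S$ to $S'$. For $e=\{u,v\}$, put

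$$\operatorname{load}_g(e)=\sum_{i\in W}\big(g_i(u,v)+g_i(v,u)\big).$$

Given points $\alpha_i\in\mathbb R^k$ for $i\in W$, and vectors $w,w'\in\mathbb R^W$, we write

$$w\equiv w'\quad\text{if}\quad\sum_iw_i=\sum_iw_i'\ \text{ and }\ \sum_iw_i\alpha_i=\sum_iw_i'\alpha_i.$$

**Lemma 2.** *Fix a valid model of width $k$ and order $r$, and an integer $N\ge n$. There are points $\alpha_i\in\mathbb R^k$, $i\in W$, with the following property.*

*Let $G$ be a connected graph with at most $N$ nodes, $\mu$ a probability vector on $V$, and $g$ an arc assignment. Suppose that for every labeling $\sigma$ there are vectors $g^\sigma(a,a')\in\mathbb R_+^W$, indexed by ordered pairs of distinct nonempty classes, such that*

$$g^\sigma(a,a')\equiv g(V_a,V_{a'}),\tag{7}$$

$$\sum_{a'\ne a}\big(g_i^\sigma(a,a')-g_i^\sigma(a',a)\big)=\chi_i(V_a)-\mu(V_a)\qquad\forall i,\ a.\tag{8}$$

*Then the model accepts every design $y$ with $b\operatorname{load}_g(e)+\frac12\le y_e\le b$ for all $e\in E$.*

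*Proof.* Put $\eta=1/(2nb)$ and $M=N^3/\eta$. We build a solution on $G$ from one solution on a reference tree.

*Step 1: the reference tree.* Join each terminal $i$ to a common center by its own path of $N+M$ edges, called leg $i$. Denote its nodes by $(i,0)=i,(i,1),\dots,(i,N+M)$, the last being the center. The design with $b$ facilities on every edge is feasible, as we see by taking $\lambda_i=1$ on leg $i$. By validity, it extends to a solution of (3)–(4), which we fix.

Let $X_{it}\in K$ be the value of $(y,x)$ on the arc from $(i,t-1)$ to $(i,t)$. A bar denotes application of $J$ to the $x$-part, so $\bar X_{it}\in K$ is the value on the reverse arc. Let $z_{it}$, for $t<N+M$, be the node vectors on leg $i$, and let $z_*$ be the vector at the center. Define $\alpha_i$ by

$$X_i=(b,\alpha_i)=\frac1M\sum_{t=N+1}^{N+M}X_{it}.$$

Both $X_i$ and $\bar X_i$ belong to $K$. Moreover,

$$w\equiv w'\quad\Longrightarrow\quad\sum_iw_iX_i=\sum_iw_i'X_i\ \text{ and }\ \sum_iw_i\bar X_i=\sum_iw_i'\bar X_i.\tag{9}$$

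*Step 2: the solution on $G$.* For each terminal $i$, define a random walk $R_i(0),\dots,R_i(N)$ in $G$ that starts at $i$. With probability $1-\eta$, it stays at $i$. Otherwise it chooses a uniformly random node, follows a simple path to that node, and stays there. Let $P_{it}(u,v)$ be the probability that step $t$ uses the arc $(u,v)$. Let $\rho_{it}$ be the distribution of $R_i(t)$ for $t\le N$.

With $\nu$ denoting the uniform distribution on $V$, extend these distributions by

$$\rho_{i,N+t}=(1-\eta)\Big(\big(1-\tfrac tM\big)\chi_i+\tfrac tM\mu\Big)+\eta\nu\qquad(0\le t\le M).\tag{10}$$

The last distribution, $\rho_*=(1-\eta)\mu+\eta\nu$, is the same for all $i$.

Let $q_e$ be the expected total number of traversals of $e$ by the $n$ walks. Then $q_e\le n\eta=1/(2b)$, and so

$$\theta_e=y_e/b-q_e-(1-\eta)\operatorname{load}_g(e)\ge0.$$

Put $\hat g(u,v)=(1-\eta)g(u,v)+\frac{\theta_{uv}}{2n}\mathbf 1$, and define $x$ and $z$ by

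$$(y_{uv},x^{uv})=\sum_i\sum_{t=1}^N\big(P_{it}(u,v)X_{it}+P_{it}(v,u)\bar X_{it}\big)+\sum_i\big(\hat g_i(u,v)X_i+\hat g_i(v,u)\bar X_i\big),\tag{11}$$

$$z^v=\sum_i\sum_{t=0}^{N+M-1}\rho_{it}(v)z_{it}+\rho_*(v)z_*.\tag{12}$$

The coefficients in (11) are nonnegative and sum to $y_{uv}/b\le1$. Hence the first coordinate is indeed $y_{uv}$, and the vector lies in $K$ because $K$ is convex and contains the origin. Also $x^{vu}=Jx^{uv}$. This proves (3).

*Step 3: the aggregates.* Fix a labeling $\sigma$ of $G$ and set

$$\hat g^\sigma(a,a')=(1-\eta)g^\sigma(a,a')+\frac{\mathbf 1}{2n}\sum_{e\text{ joining }V_a\text{ and }V_{a'}}\theta_e.$$

By (7), $\hat g^\sigma(a,a')\equiv\hat g(V_a,V_{a'})$. In particular, the entries of all these vectors sum to at most $\sum_ey_e/b\le N^2$.

We label leg $i$ of the tree at random. For $t\le N$, node $(i,t)$ receives the label $\sigma(R_i(t))$. For $t>N$, suppose that $(i,t-1)$ has label $a$. Then $(i,t)$ receives the label $a'\ne a$ with probability

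$$\frac{\hat g_i^\sigma(a,a')}{M\rho_{i,t-1}(V_a)},$$

and otherwise receives $a$. Only labels of nonempty classes occur. These probabilities sum to at most $1$, since (10) gives $M\rho_{i,t-1}(V_a)\ge M\eta/N=N^2$.

We claim that $(i,t)$ has label $a$ with probability $\rho_{it}(V_a)$. This is clear for $t\le N$. If it holds at $t-1\ge N$, then the $t$-th edge has end labels $(a,a')$ with probability $\hat g_i^\sigma(a,a')/M$. The terms involving $\theta$ are symmetric in $a$ and $a'$. By (8), the probability of label $a$ therefore changes by $(1-\eta)(\mu(V_a)-\chi_i(V_a))/M$. This agrees with (10) and proves the claim.

All legs thus give the same distribution to the label of the center. Draw that label first, and then draw each leg conditionally on it. This produces a random labeling $\tau$ of the whole tree with $\tau|W=\sigma|W$. For every outcome, the $\tau$-aggregate of the tree solution lies in $K_{\sigma|W}$. By convexity, so does its expectation.

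It remains to identify this expectation with $A_\sigma(y,x,z)$. The node sums agree by (12) and the claim. In the entry $(a,a')$, the first $N$ edges of the legs contribute the first sum of (11), added over the arcs from $V_a$ to $V_{a'}$. The last $M$ edges contribute

$$\sum_i\big(\hat g_i^\sigma(a,a')X_i+\hat g_i^\sigma(a',a)\bar X_i\big).$$

By (9), this equals the second sum of (11), added over the same arcs. Hence (4) holds. $\square$

### 4.2 Exact Cut Models

A *pattern* is a triple $(W_1,W_2,W_3)$ of disjoint nonempty subsets of $W$, each of size at most $n/2$. Given an arc assignment $g$, call a terminal $i$ *two-way* for $S$ if both $g_i(S,V\setminus S)$ and $g_i(V\setminus S,S)$ are positive. We construct an optimal routing in which every cut separating two specified nodes is crossed in both directions by a whole part of the pattern.

**Proposition 2.** *Let $n\ge6$. For every pattern there are a connected graph with costs $p\ge0$, an edge $\{u,v\}$ of cost $1$, a probability vector $\mu$, and an arc assignment $g$, all independent of $b$, with the following properties.*

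*(a) Each $g_i$ has divergence $\chi_i-\mu$, and $\operatorname{load}_g(e)\le1-1/n$ for all $e$.*

*(b) Every feasible design costs at least $bP$, where $P=\sum_ep_e\operatorname{load}_g(e)$.*

*(c) We have $g_i(u,v)>0$ for $i\in W_1$ and $g_i(v,u)>0$ for $i\in W_2$.*

*(d) If $u\in S$ and $v\notin S$, then one of $W_1,W_2,W_3$ consists entirely of terminals that are two-way for $S$.*

*Proof.* Each node $o$ will have a position $\pi(o)$ in the hyperplane $\Pi=\{w\in\mathbb R^W:\sum_iw_i=0\}$. The graph is complete, and $p_{oo'}=\|\pi(o)-\pi(o')\|_\infty$. An arc $(o,o')$ is *tight for $i$* if $\pi_i(o)-\pi_i(o')=p_{oo'}$. We mark certain tight arcs and then route flow through all marked arcs.

*The edge $\{u,v\}$.* Let $d\in\Pi$ equal $1$ on $W_1$, $-1$ on $W_2$, and $(|W_2|-|W_1|)/(n-|W_1|-|W_2|)$ elsewhere. The size condition on the pattern gives $\|d\|_\infty=1$. Set $\pi(u)=d$ and $\pi(v)=0$. Mark $(u,v)$ for each terminal of $W_1$, and mark $(v,u)$ for each terminal of $W_2$.

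*Paths from $u$ to $v$.* We add one path for each $(i_1,i_2,i_3)\in W_1\times W_2\times W_3$ and each of the two sign vectors $(s_1,s_2,s_3)=(-1,1,\pm1)$. Since $n\ge6$, we can choose three further distinct terminals $i_1',i_2',i_3'$. Put $\omega^j=s_j(\chi_{i_j}-\chi_{i_j'})$.

The differences of unit vectors span $\Pi$, and each of them vanishes on at least one of the three pairs $\{i_j,i_j'\}$. We can therefore write $d=d^1+d^2+d^3$, where $d^j\in\Pi$ vanishes on $\{i_j,i_j'\}$. With $\Lambda=\max_j\|d^j\|_\infty$, define

$$\Delta^j=d^j+\Lambda(3\omega^j-\omega^1-\omega^2-\omega^3)\in\Pi.$$

Then $\Delta^1+\Delta^2+\Delta^3=d$, $\|\Delta^j\|_\infty=2\Lambda$, and $\Delta^j_{i_j}=2\Lambda s_j$. Add two new nodes to form a path $u=v_0,v_1,v_2,v_3=v$ with $\pi(v_{j-1})-\pi(v_j)=\Delta^j$. For terminal $i_j$, mark the arc $(v_{j-1},v_j)$ if $s_j=1$, and the reverse arc if $s_j=-1$. Every arc marked for a terminal is tight for it. Call the nodes constructed so far *inner nodes*.

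*Terminals and hubs.* Let $\zeta^i=\chi_i-\mathbf 1/n$. Its $i$-th coordinate is strictly larger than the absolute value of every other coordinate. For each $i$, add a hub node $o_i$ at $-\Lambda_1\zeta^i$. Choose $\Lambda_1$ so large that every arc from an inner node to $o_i$ is tight for $i$. Then place terminal $i$ at $\Lambda_2\zeta^i$. Choose $\Lambda_2$ so large that every arc from $i$ to an inner node or a hub is tight for $i$.

Let $\mu$ be uniform on the hubs. Terminal $i$ sends $1/n$ directly to each $o_j$ with $j\ne i$. It divides the remaining $1/n$ equally among the arc $(i,o_i)$ and the paths $i,o,o',o_i$ for which $(o,o')$ is marked for $i$. This defines $g_i$ and gives (c). Each terminal puts at most $1/n$ on any edge. The edge $\{u,v\}$ is not used by $W_3$, and every other edge is used by at most one terminal. Hence (a) holds.

Since $g_i$ uses only arcs that are tight for $i$, and all positions lie in $\Pi$,

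$$P=\sum_i\Big(\pi_i(i)-\sum_o\mu_o\pi_i(o)\Big)=\sum_i\pi_i(i).$$

Let $y$ be feasible, with flows $f^i$ and signed hub $\mu'$ from Lemma 1. Each $\pi_i$ changes by at most $p_e$ along an edge $e$, so

$$\sum_ep_ey_e\ge b\sum_i\sum_ep_e|f_e^i|\ge b\sum_i\Big(\pi_i(i)-\sum_o\mu_o'\pi_i(o)\Big)=bP.$$

This proves (b).

Suppose that (d) fails for $S$. For $j=1,2,3$, choose $i_j\in W_j$ that is not two-way. On the edge $\{u,v\}$, the flow of $i_1$ leaves $S$ and the flow of $i_2$ enters $S$. Each of the two paths built for $(i_1,i_2,i_3)$ has an index $j$ with $v_{j-1}\in S$ and $v_j\notin S$.

If $j=1$, the arc marked for $i_1$ enters $S$, so $i_1$ is two-way. If $j=2$, the arc marked for $i_2$ leaves $S$, so $i_2$ is two-way. Thus $j=3$ on both paths. They have opposite signs $s_3$, so $i_3$ is two-way, a contradiction. $\square$

*Proof of the lower bound in Theorem 1.* Fix an instance from Proposition 2 for each of the finitely many patterns. Let $N$ be the largest number of nodes, $\varepsilon$ the smallest positive entry of $g$, and $p^*$ the largest value of $\sum_ep_e$ among these instances. These numbers depend only on $n$. Choose $b_0(n)>\max\{n,p^*/\varepsilon\}$.

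Let $b\ge b_0(n)$, and consider a valid cut model of width $k\le\lceil n/2\rceil-2$. Then $n\ge2k+3$. Apply (F3) to the points $\alpha_i$ of Lemma 2. We obtain probability vectors

$$w^1\equiv w^2\equiv w^3$$

with disjoint supports $W_1,W_2,W_3$. By Carathéodory's theorem, we may assume that each support has at most $k+1<n/2$ elements. The supports then form a pattern, and we take its instance.

Obtain $\tilde g$ from $g$ by subtracting $\varepsilon w^1$ on $(u,v)$ and $\varepsilon w^2$ on $(v,u)$. By (c), $\tilde g\ge0$. We verify (7)–(8) for $\tilde g$.

If a labeling does not separate $u$ and $v$, use the totals of $g$ across its cut. They equal those of $\tilde g$ and satisfy (8) by (a). Otherwise let $S$ be the class of $u$, and let $W_j$ be the part given by (d). For the two directions, use

$$g(S,V\setminus S)-\varepsilon w^j\qquad\text{and}\qquad g(V\setminus S,S)-\varepsilon w^j.$$

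These vectors are nonnegative because every terminal of $W_j$ is two-way. They satisfy (7) because $w^j\equiv w^1\equiv w^2$. They satisfy (8) because the same vector was subtracted in both directions.

Set $y_e=\lceil b\operatorname{load}_{\tilde g}(e)+\frac12\rceil$. By (a) and $b\ge n$, we have $y_e\le b$. Lemma 2 shows that $y$ is accepted. Its cost is at most

$$b(P-2\varepsilon)+\tfrac32p^*<bP.$$

By (b), it is cheaper than every feasible design. $\square$

### 4.3 Approximate Models

We now spread the terminals over an expander so that all its nodes receive equivalent mixtures. Only a few terminals have to be split, by the familiar count of positive entries in a basic solution (see, e.g., [13]). The lower bound on the true cost is the expander argument of [12].

*Proof of the lower bound in Theorem 2.* Let $m$ be the largest even integer with $m^2(k+1)\le n$. The gap is at least $1$, so we may assume $m\ge24$. Let $H$ be a cubic graph on $m$ nodes as in (F4), and set

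$$t=\left\lceil\frac{4\kappa n\log r}{hm}\right\rceil,\qquad N=6n+\tfrac32mt.$$

Take the points $\alpha_i$ of Lemma 2 for this $N$.

*Assigning the terminals.* Consider the system

$$\xi^j\in\mathbb R_+^W,\qquad\xi^j\equiv\mathbf 1/m\quad\forall j\in V(H),\qquad\sum_j\xi^j=\mathbf 1.\tag{13}$$

It defines a nonempty polytope in standard form with $n+m(k+1)$ equations. Choose a vertex. It has at most $n+m(k+1)$ positive entries, and each terminal has at least one.

Call a terminal *split* if it has more than one positive entry. There are at most $m(k+1)\le n/4$ split terminals, and together they have at most $2m(k+1)$ positive entries. Each unsplit terminal has a *home* $j$ with $\xi_i^j=1$. Since $\sum_i\xi_i^j=n/m$, no node is the home of more than $n/m$ terminals.

*The graph.* Replace each edge of $H$ by $t$ internally disjoint paths of length two. These *core edges* cost $1/2$ each. Give both arcs of every core edge the vector $g=\mathbf 1/(4n)$.

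Add the terminals as new nodes. Whenever $\xi_i^j>0$, join $i$ to $j$ by two new paths of length two. Along each of them, let $g_i$ carry $\xi_i^j/2$ from $i$ to $j$. These *access edges* cost $m$ each if $i$ is split, and $0$ otherwise. Write $g^{\rm acc}$ for the part of $g$ on the access edges.

The resulting graph $G$ is connected and simple, and it has at most $N$ nodes. Every edge has load at most $1/2$. Let $\mu$ be uniform on $V(H)$.

*An accepted design.* Fix a labeling $\sigma$. Form a network on its at most $r$ nonempty classes. The capacity $c(a,a')$ is the number of core edges between $V_a$ and $V_{a'}$, divided by $4n$. Give the unordered pair $\{a,a'\}$ the demand $\mu(V_a)\mu(V_{a'})$.

If $S$ is a union of classes, the demand across its cut is $\mu(S)(1-\mu(S))$. By (F4), its capacity is at least

$$\frac{thm}{4n}\min\{\mu(S),1-\mu(S)\}\ge(\kappa\log r)\,\mu(S)(1-\mu(S)).$$

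By (F2), the demands can be routed within $c$. Fix such a routing on paths.

For each label $a_0$ with $\mu(V_{a_0})>0$, orient the paths of its demands away from $a_0$ and divide their values by $\mu(V_{a_0})$. This gives a nonnegative arc flow $\phi_{a_0}$ whose net outflow at $a$ is $\chi_{a_0}(a)-\mu(V_a)$. Each path is used once in each direction. Hence

$$\psi(a,a')=c(a,a')-\frac1m\sum_{j\in V(H)}\phi_{\sigma(j)}(a,a')$$

is nonnegative and symmetric. Define

$$g^\sigma(a,a')=g^{\rm acc}(V_a,V_{a'})+\sum_{j\in V(H)}\phi_{\sigma(j)}(a,a')\,\xi^j+\psi(a,a')\mathbf 1.$$

By (13), this vector is equivalent to $g^{\rm acc}(V_a,V_{a'})+c(a,a')\mathbf 1=g(V_a,V_{a'})$, which proves (7).

In coordinate $i$, the first term moves one unit from $i$ to the distribution $\sum_j\xi_i^j\chi_j$. The second moves this distribution to $\mu$ at the level of classes. The third has zero divergence. This proves (8).

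Since $b/2+1/2\le b$, Lemma 2 shows that the design with $y_e=b$ on every edge is accepted. Its cost is at most

$$b\big(\tfrac32mt+8m^2(k+1)\big)=O(bn\log r).\tag{14}$$

*The cost of feasible designs.* Let $\operatorname{dist}$ denote shortest-path distance under the costs $p$. For a feasible $y$, constraint (2) and (F1) give $\sum_ep_e(\lambda_i^e+\lambda_{i'}^e)\ge\operatorname{dist}(i,i')$. Summing over unordered pairs and using (1), we obtain

$$\sum_ep_ey_e\ge\frac b{n-1}\sum_{\{i,i'\}\subseteq W}\operatorname{dist}(i,i').\tag{15}$$

A path through a split terminal costs more than the diameter of $H$. The distance between two unsplit terminals therefore equals the distance between their homes in $H$.

Put $R=\log(m/12)$. A ball of radius $R$ in $H$ has at most $3\cdot2^R=m/4$ nodes, so it contains the homes of at most $n/4$ terminals. Each of the at least $3n/4$ unsplit terminals is thus at distance more than $R$ from at least $n/2$ others. By (15), every feasible design costs at least $3bnR/16$.

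Finally, $R=\Omega\big(\log\frac{2n}{k+1}\big)$ because $m\ge24$ and $(m+2)^2>n/(k+1)$. Comparison with (14) completes the proof. $\square$

## 5 Conclusion

We have determined how many edge variables graph-independent cut models need in order to avoid metric inequalities under hose uncertainty. The formulation of [2] can be halved without changing its feasible designs or its linear programming bound. For $n\ge6$, the resulting width $\lceil n/2\rceil-1$ is the smallest that works for all data. Below it, the best worst-case gap is $\Theta(\log(2n/(k+1)))$. The hose polyhedron has $n$ defining rows, so the general construction of [2], with one variable per row and edge, also has worst-case optimal width up to a constant factor in this class.

Our lower bounds do not cover formulations tailored to one graph, or constraints that give unrelated coefficients to different edges of a cut. We leave open the exact width for $n\le5$, the dependence of the gap on a growing order $r$, and the performance of the paired formulation within Branch-and-Cut.
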